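# A Square-Root Law for Wiretap Channels With Rate-Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

On a physically degraded wiretap channel, secure feedback of rate $R_f$ is worth exactly as much as a secret key of rate $R_f$. We determine how much more it can be worth on other channels.

For every finite-alphabet memoryless wiretap channel, with or without causal state information at the legitimate terminals, feedback raises the secrecy capacity by at most $R_f+\kappa\sqrt{R_f}$, where $\kappa$ depends only on the output alphabet sizes. The square root cannot be improved. For channels with no shared state in which one receiver is less noisy than the other, we give a single-letter condition under which the gain has order $\sqrt{R_f}$ as $R_f\to0$. The condition is also necessary when the two outputs have no common part given the input. If it holds and the secrecy capacity without feedback is zero, then $n$ channel uses and $b$ nats of feedback carry $\Theta(\sqrt{nb})$ secret nats, for every $b$ between a constant and $n$.

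We also treat Gaussian block fading with a per-block power limit, in the limit of long coherence blocks and then high signal-to-noise ratio. There we find the exact secrecy capacity for two fading levels, and the exact square-root constant for identically distributed gains under mild moment conditions. Both are attained by feeding back a compressed description of the state.

## I. Introduction

In the wiretap channel of Wyner [2], Alice sends $X$, Bob receives $Y$ and Eve receives $Z$. Without feedback, the secrecy capacity is [3]
$$
C_s(0)=\max_{U-X-(Y,Z)}\{I(U;Y)-I(U;Z)\}. \tag{1}
$$
It vanishes whenever Eve's channel has the same statistics as Bob's. Secrecy must then come from another resource, such as a return link.

For a secure return link of rate $R_f$, Ardestanizadeh *et al.* [4] proved
$$
C_s(R_f)\le\max_{p(x)}\min\{I(X;Y),\,I(X;Y|Z)+R_f\}. \tag{2}
$$
The bound is tight for physically degraded channels, where Bob can do no better than send a fresh key. Cohen and Cohen [1] extended this to channels with causal state information. For a state known only to Bob, they also considered feeding back the state in place of a key. They conjectured that a compressed state description is the preferred message when $R_f<H(S)$.

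These results leave open what a slow return link is worth on a channel that is not degraded. There, (2) need not even approach (1) as $R_f\to0$.

### Main Contribution

We show that the largest possible order of the gain is $\sqrt{R_f}$. In particular, the secrecy capacity is continuous at $R_f=0$, although its slope there can be infinite.

The mechanism is simple. Suppose Bob and Eve learn equally much about some auxiliary variable on average. Over $m$ channel uses, Bob's lead fluctuates by about $\sqrt m$. One feedback bit can mark the blocks in which he is likely to be ahead. This costs feedback rate $1/m$ and earns secret rate of order $1/\sqrt m$.

The converse shows that no feedback strategy achieves a larger order. A finer converse shows that, for less-noisy-ordered channels whose outputs have no common part given the input, such ties are the only source of a square-root gain.

The results also bear on the conjecture in [1]. A compressed state can outperform a fresh key by an unbounded factor. For two-level slow fading at high signal-to-noise ratio (SNR), it is exactly optimal. Its value lies in selecting blocks, rather than in supplying common randomness.

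Section II gives the model and Section III reviews earlier work. Section IV states the results. Sections V and VI prove the lower and upper bounds. Section VII treats special cases, including fading, and Section VIII concludes.

## II. Problem Formulation

Logarithms are natural. Except in the fading model, all alphabets and auxiliary variables are finite.

The channel $W(y,z|x,s)$ is memoryless, with marginals $W_Y$ and $W_Z$. The state $S_i$ is i.i.d. and known causally to Alice and Bob. A state known only to Bob is regarded as a component of $Y$. The channel is *stateless* if the shared state $S$ is constant.

In an $(n,b)$ scheme, before use $i$ Bob securely sends $K_i\sim p(k_i|y^{i-1},s^{i-1},k^{i-1})$, where $\sum_i\log|\mathcal K_i|\le b$. Alice then sends $X_i\sim p(x_i|m,x^{i-1},s^i,k^i)$. Bob estimates the uniform message $M$ from $(Y^n,S^n,K^n)$.

As in [1], $C_s(R_f)$ is the supremum of the rates of $(n,nR_f)$ schemes whose error probability and $I(M;Z^n)/n$ tend to zero. At finite length, $k(n,b,\varepsilon)$ is the largest $\log|\mathcal M|$ for which both the error probability and the total variation distance between $P_{MZ^n}$ and $P_MP_{Z^n}$ are at most $\varepsilon$.

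The following definitions concern stateless channels. Eve is *less noisy* if $I(U;Y)\le I(U;Z)$ for all $U-X-(Y,Z)$, which is equivalent to $C_s(0)=0$. Bob is less noisy if the reverse inequality always holds. In that case $C_s(0)=\max_{p(x)}\{I(X;Y)-I(X;Z)\}$ [3], and a maximizing input law is called *optimal*.

- The channel is **ordered** if Eve or Bob is less noisy.
- It is **connected** if, for every $x$, the pairs $(y,z)$ with $W(y,z|x)>0$ are the edges of a connected bipartite graph. This covers conditionally independent outputs and all channels with positive entries.
- A pair $(U,X)$ with $U-X-(Y,Z)$ is a **tie** if $I(U;Y)=I(U;Z)$, while the posteriors $P_{U|Y}(\cdot|Y)$ and $P_{U|Z}(\cdot|Z)$ differ with positive probability.

An ordered channel is **critical** if one of the following holds:

- **(E)** Eve is less noisy and a tie exists.
- **(B1)** Bob is less noisy and some tie has an optimal $P_X$.
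- **(B2)** Bob is less noisy and some tie with $U=X$ is supported inside the support of an optimal input law.

## III. Related Work

### A. Channel State Information

Chia and El Gamal [5] extract a key from a shared causal state, and [1] combines that key with feedback. For slow fading, Gopala, Lai and El Gamal [6] found the secrecy capacity when Alice knows Bob's gain exactly. Rezki, Khisti and Alouini [7] bounded it when Bob sends finitely many bits before each block. Their bounds meet as the number of bits grows. Our fading results apply at finite feedback rates and allow feedback to be coded across blocks.

### B. Feedback

Ahlswede and Cai [8] studied perfect output feedback. Gohari and Kramer [9] placed (2) in a general dependence-balance framework. Achievable rates for non-degraded channels with other kinds of feedback appear in [10], [11]. We know of no earlier result giving the order of the gain at small $R_f$.

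### C. Secret Key Agreement and Related Techniques

Maurer [12] showed that discussion can create an advantage over Eve by keeping only favourable blocks; see also [13]. Selection by acknowledgments is used in [14]. Our scheme applies this idea at the scale of central-limit fluctuations, followed by standard reconciliation and privacy amplification [15].

An infinite slope at zero rate is known for encoder cooperation on multiple-access channels [16]. Polyanskiy and Wu [17] proved continuity bounds for output entropies by transportation methods. We use their Gaussian bound. Our discrete bound is an analogue whose constant does not depend on the transition probabilities.

## IV. Main Results

### A. Lower Bound

**Theorem 1.** *Let a stateless channel be critical. There is $c>0$, depending only on the channel, with the following properties.*

*(a) $C_s(R_f)\ge C_s(0)+c\sqrt{R_f}$ for all sufficiently small $R_f$.*

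*(b) In case (E), for every $\varepsilon\in(0,1/2)$ there is $b_0$ such that*
$$
k(n,b,\varepsilon)\ge c\sqrt{nb}\qquad\text{whenever } b_0\le b\le n .
$$
*This holds even if Bob is deterministic and Eve sees the feedback.*

### B. Upper Bound

**Theorem 2.** *Let $\kappa=16+4\log(|\mathcal Y||\mathcal Z|)$.*

*(a) For every finite channel, with or without state,*
$$
C_s(R_f)\le C_s(0)+R_f+\kappa\sqrt{R_f}.
$$
*Moreover, for $\varepsilon<1/2$,*
$$
(1-2\varepsilon)\,k(n,b,\varepsilon)\le nC_s(0)+b+\kappa\sqrt{nb}+2\log2 .
$$

*(b) If a stateless channel is ordered, connected and not critical, then $C_s(R_f)-C_s(0)=o(\sqrt{R_f})$ as $R_f\to0$.*

### C. Characterization of the Square-Root Regime

The two theorems give the following.

**Corollary 1.** *For a stateless, ordered, connected channel, as $R_f\to0$,*
$$
C_s(R_f)-C_s(0)=
\begin{cases}
\Theta(\sqrt{R_f}) & \text{if the channel is critical,}\\
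o(\sqrt{R_f}) & \text{otherwise.}
\end{cases}
$$
*For every channel satisfying (E) and every $\varepsilon\in(0,1/2)$, we have $k(n,b,\varepsilon)=\Theta(\sqrt{nb})$ uniformly over $b_0\le b\le n$.*

### D. Exact Results for Slow Fading

In block $i$, Alice sends $X_i\in\mathbb R^L$ with $\|X_i\|^2\le LP$, and
$$
Y_i=\sqrt{G_i}\,X_i+N_i,\qquad Z_i=\sqrt{G_i'}\,X_i+N_i' .
$$
The noises are standard Gaussian. Each gain sequence is positive and i.i.d., and all gains and noises are independent. We assume that $\mathbb EG$, $\mathbb E|\log G|$ and $\mathbb E|\log G'|$ are finite.

Bob knows his gains and Eve knows hers. Bob may feed back $nr$ nats over $n$ blocks. Our converse allows him to know all his gains in advance, while our scheme uses only past gains.

Let $C(r,L,P)$ be the secrecy capacity per real symbol, and set
$$
C^-(r)=\lim_{P\to\infty}\liminf_{L\to\infty}C(r,L,P),\qquad
C^+(r)=\lim_{P\to\infty}\limsup_{L\to\infty}C(r,L,P).
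$$
With $\theta(\gamma)=\frac12\log\gamma$, define
$$
\Psi^-(r)=\sup_V\ \mathbb E\big(\mathbb E[\theta(G)|V]-\mathbb E\theta(G')\big)^+,
$$
$$
\Psi^+(r)=\sup_V\ \mathbb E\int_{\mathbb R}\big(\Pr[\theta(G)>t\,|V]-\Pr[\theta(G')>t]\big)^+dt .
$$
Both suprema are over finite-valued $V$ with $I(V;G)\le r$.

**Theorem 3.** *For $r>0$, $\Psi^-(r)\le C^-(r)\le C^+(r)\le\Psi^+(r)$. In addition:*

*(a) If $G$ and $G'$ take values in $\{\gamma_1,\gamma_2\}$ with $\gamma_1<\gamma_2$, then*
$$
C^\pm(r)=\tfrac12\log\frac{\gamma_2}{\gamma_1}\ \sup_{I(V;G)\le r}\mathbb E\big(\Pr[G=\gamma_2|V]-\Pr[G'=\gamma_2]\big)^+ .
$$

*(b) If $G$ and $G'$ have the same nonconstant law and $\mathbb Ee^{s|\log G|}<\infty$ for some $s>0$, then*
$$
C^\pm(r)=(1+o(1))\sqrt{\tfrac r2\operatorname{Var}\theta(G)}\qquad(r\to0).
$$

### E. Examples

Let Bob and Eve have independent binary symmetric channels with crossover probabilities $p,q\in(0,1/2)$. If $p=q$, a uniform $U=X$ is a tie, so $C_s(R_f)=\Theta(\sqrt{R_f})$. A fresh key achieves at most $R_f$. If $p\ne q$, strict data processing excludes ties, and the gain is $o(\sqrt{R_f})$.

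Next take independent binary erasure channels with the same erasure probability in $(0,1)$. Bob's erasure pattern is a state known only to him. The scheme of Section V reports whether a block had fewer erasures than expected. This one-bit state description is order-optimal.

For gains uniform on $\{\gamma_1,\gamma_2\}$ and $0<r\le\log2$, Theorem 3(a) gives
$$
C^\pm(r)=\tfrac18(1-2D)\log(\gamma_2/\gamma_1),
$$
where $D\le1/2$ has binary entropy $\log2-r$. For identical Rayleigh fading, $\operatorname{Var}\log G=\pi^2/6$, so $C^\pm(r)\sim\pi\sqrt{r/48}$.

## V. Lower Bound

We repeatedly use an outer wiretap code.

**Lemma 1.** *For any $(n,b)$ scheme, with $M$ having any law on a finite set,*
$$
nC_s(b/n)\ge I(M;Y^n,S^n)-I(M;Z^n).
$$

*Proof.* Independent runs of the scheme form a memoryless wiretap channel with input $M$. Apply the achievability part of (1), which also holds for general output alphabets [18]. ∎

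### A. Detecting Fluctuations at a Tie

**Lemma 2.** *Let $(U,X)$ be a tie of an ordered channel, and keep $P_{X|U}$ fixed. Then $I(U;Y)=I(U;Z)$ under every prior on the values of $U$. Under some prior supported on two values,*
$$
\xi=\log\frac{P(U|Y)}{P(U|Z)}
$$
*has mean zero, and $g(Y)=\mathbb E[\xi|Y]$ has positive variance.*

*Proof.* Let $\varphi(P_X)=H(Y)-H(Z)$. Then
$$
I(U;Y)-I(U;Z)=\varphi(P_X)-\mathbb E\varphi(P_{X|U}).
$$
Hence $\varphi$ is convex if Eve is less noisy and concave if Bob is [19]. Up to sign, the difference is a nonnegative concave function of the prior. It vanishes at an interior prior, so it vanishes identically. Thus $\mathbb E\xi=0$ under every prior.

Write $W(\cdot|u)$ for the channel from $U$. Choose a pair $(y,z)$ of positive probability whose posteriors differ, and choose $u_0$ with $W(y,z|u_0)>0$. The vectors $(W_Y(y|u))_u$ and $(W_Z(z|u))_u$ are not proportional. So for some $u_1$, the likelihood ratio $\lambda$ of $u_1$ against $u_0$ satisfies $\lambda(y)\ne\lambda(z)$.

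Put the prior $(1-t,t)$ on $(u_0,u_1)$. Let $\ell_\lambda(t)=1-t+t\lambda$ and $\ell_\infty(t)=t$. Grouping Eve's outputs by likelihood ratio gives
$$
P_t(y)\,g_t(y)=a(t)+\sum_{\lambda\ne\lambda(y)}a_\lambda(t)\big[\log\ell_\lambda(t)-\log\ell_{\lambda(y)}(t)\big].
$$
Here $a$ is affine, and $a_\lambda(t)=\sum_{z':\lambda(z')=\lambda}P_t(y,z')$ is affine and nonnegative. Also $a_{\lambda(z)}>0$ on $(0,1)$.

Both $\log\ell_{\lambda(y)}$ and $\log\ell_{\lambda(z)}$ therefore have nonzero coefficients, and at least one of the two ratios differs from 1. For $\lambda\ne1$, the second derivative of a nonzero affine function times $\log\ell_\lambda$ is rational, with a pole exactly at the root of $\ell_\lambda$. These roots are distinct, so the poles cannot cancel. Hence $g_t(y)\neq0$ for some $t\in(0,1)$. ∎

Let $\sigma^2=\operatorname{Var}g(Y)$. For a block of $m$ i.i.d. uses, Bob computes the *flag*
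$$
F=\mathbf 1\Big\{\sum_{i\le m}g(Y_i)>0\Big\}.
$$
We have $\mathbb E[F\sum_i\xi_i]=\mathbb E(\sum_ig(Y_i))^+$. By the central limit theorem and uniform integrability, this is asymptotic to $\sigma\sqrt{m/2\pi}$. So there is $m_0$ such that, for $m\ge m_0$,
$$
\Pr[F=1]\ge\tfrac13,\qquad \mathbb E\Big[F\sum_{i\le m}\xi_i\Big]\ge\tfrac13\sigma\sqrt m . \tag{3}
$$
Note also that $I(U;Y)=I(U;Z)>0$, since otherwise $\xi=0$.

### B. First Case: Eve Is Less Noisy

*Encoding.* Alice sends $B$ blocks of $m\ge m_0$ symbols, drawing $(U_i,X_i)$ i.i.d. as in Lemma 2. Bob returns the $B$ flags. They keep the first $B'=\lfloor B/4\rfloor$ flagged blocks, and abort if there are too few. This has probability $O(1/B)$.

Condition on a flag string with enough ones. The kept blocks $(\mathbf U,\mathbf Y,\mathbf Z)$ are then i.i.d. with the law of a block given $F=1$, and are independent of the other blocks. Define
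$$
\alpha=-\sum\log P(U_i|Y_i),\qquad \beta=-\sum\log P(U_i|Z_i).
$$
The sums run over kept symbols and use the unconditioned single-letter posteriors.

Let $\bar\alpha=\mathbb E\alpha$ and $\Delta=\sigma B'\sqrt m/24$. By (3), $\mathbb E\beta\ge\bar\alpha+8\Delta$. Conditioning on an event of probability at least $1/3$ multiplies a variance by at most 3. Hence $\alpha$ and $\beta$ have variance $O(Bm)$. By Chebyshev's inequality, outside an event of probability $O(1/B)$,
$$
\alpha\le\bar\alpha+\Delta,\qquad\beta\ge\bar\alpha+7\Delta . \tag{4}
$$

Alice applies a uniformly random function to $\mathbf U$. Its output consists of a check string of $\lceil(\bar\alpha+2\Delta)/\log2\rceil$ bits and a key of $\lfloor2\Delta/\log2\rfloor$ bits. She sends the check string and the sum of the message and the key with an ordinary channel code. Since $I(U;Y)>0$, this takes at most $c_1Bm$ further uses, with error tending to zero as $B\to\infty$. Here $c_1$ depends only on the channel.

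*Decoding.* At most $e^{\bar\alpha+\Delta}$ strings satisfy the first inequality of (4) with Bob's $\mathbf Y$. The check string removes all wrong ones except with probability $e^{-\Delta}$.

*Leakage.* In one block,
$$
P(u^m|z^m,F=1)\le \frac{P(u^m|z^m)}{\Pr[F=1|z^m]},
\qquad
\mathbb E\Big[\frac1{\Pr[F=1|Z^m]}\,\Big|\,F=1\Big]\le3 .
$$
Increase $m_0$ so that $\Delta\ge2B'\log3$. By Markov's inequality, the product of the $B'$ factors $1/\Pr[F=1|Z^m]$ exceeds $e^\Delta$ with probability at most $e^{-\Delta/2}$. With (4), Eve's true posterior probability of $\mathbf U$ is therefore at most $e^{-\bar\alpha-6\Delta}$, except with probability $O(1/B)$.

The leftover hash lemma [15] states the following. If the posterior is at most $e^{-h}$ except with probability $\delta$, a random hash of length $l$ nats is within expected total variation $2\delta+\frac12e^{(l-h)/2}$ of uniform and independent of the side information.

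Here $l-h\le\log2-2\Delta$. So the check string and key are jointly almost uniform and independent of Eve's first-phase outputs and the flags. The padded message is therefore secret. Fix a hash function for which the sum of error and distance is at most its mean. That sum tends to zero as $B\to\infty$, uniformly in $m\ge m_0$.

*Parameters.* Given $b_0\le b\le n$, take
$$
B=\Big\lfloor \frac{b}{(1+c_1)m_0}\Big\rfloor,\qquad m=\Big\lfloor \frac{n}{(1+c_1)B}\Big\rfloor\ge m_0 .
$$
The message length is of order $B\sqrt m$, hence of order $\sqrt{nb}$, with a constant independent of $\varepsilon$. This proves (b). Taking $b=nR_f$ proves (a) in case (E).

### C. Second Case: Bob Is Less Noisy

Now the rate $C_s(0)$ must be preserved throughout the scheme. We construct an optimal input law and two pairs $(V_f,Q_f)$, $f\in\{0,1\}$, generated from $X$. The variable $V_f$ will be disclosed and $Q_f$ will supply the secret. Let $V_0$ be constant and $Q_0=X$.

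- In case (B1), $I(X;Y)-I(X;Z)$ is affine in the prior of $U$ by Lemma 2. It is maximal at an interior prior, so every prior gives an optimal input. Use the binary prior of Lemma 2, and put $V_1=U$ and $Q_1=X$.
- In case (B2), Lemma 2 gives a law on two input letters. Take an optimal input law whose support contains them. Let $V_1$ be constant. Let $Q_1=X$, except that with small positive probability $Q_1=*$, arranged so that $X$ given $*$ has the law from Lemma 2.

Set
$$
\zeta_f=\log\frac{P(Q_f|V_f,Y)}{P(Q_f|V_f,Z)} .
$$
Then $\mathbb E\zeta_0=C_s(0)$. The difference $\zeta_1-\zeta_0$ equals $-\xi$ in case (B1) and $-\xi\mathbf 1\{Q_1=*\}$ in case (B2). It has mean zero and a nonzero conditional mean given $Y$. Define $g$, $\sigma$ and $F$ from this difference in place of $\xi$, so that (3) holds.

*First phase.* For one block let $(V,Q)=(V_F^m,Q_F^m)$. Bob's posterior of $Q$ is the product posterior, because $F$ is a function of $Y^m$. On $\{F=f\}$, Eve's posterior is at most her product posterior divided by $\pi_f=\Pr[F=f|V_f^m,Z^m]$. Since $\sum_f\mathbb E[-\pi_f\log\pi_f]\le2/e$,
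$$
H(Q|V,Z^m,F)-H(Q|V,Y^m)\ \ge\ mC_s(0)+\tfrac13\sigma\sqrt m-1 . \tag{5}
$$

Run $B$ blocks, obtaining $(\mathbf V,\mathbf Q)$. Embed the values of $\mathbf Q$ in a group of size $(|\mathcal X|+1)^{Bm}$. Let $M_1$ be uniform on that group, and put $\Omega=M_1+\mathbf Q$. Then $\Omega$ is uniform and independent of the first phase. Given $\Omega$, a receiver's uncertainty about $M_1$ equals its uncertainty about $\mathbf Q$.

*Second phase.* In $n_2=c_2Bm$ uses, with $c_2$ depending only on the channel, Alice delivers $(\mathbf V,\Omega)$ and sends an independent $M_2$.

In case (B1), she encodes $(\mathbf V,\Omega)$ by a code for the channel $U\to Y$ with vanishing maximal error. Let $M_2$ consist of independent samples from both laws $P_{X|u}$ at every position. She transmits the sample selected by the codeword symbol. Both laws are optimal. Given the codeword, Bob's information about $M_2$ therefore exceeds Eve's by exactly $n_2C_s(0)$. We bound Eve's total information by giving her the codeword.

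In case (B2), $\mathbf V$ is constant. Alice uses Wyner's code [2], [3] with the optimal input law. Its secret message $M_2$ has rate approaching $C_s(0)$. Its uniform randomization index has rate approaching $I(X;Z)>0$, and Bob decodes both. She makes $\Omega$ part of that index. The second phase is independent of the first, so $M_2$ leaks $o(n_2)$. Given $M_2$, we bound the leakage of $M_1$ by giving $\Omega$ to Eve.

In both cases, (5) and Fano's inequality give, for $M=(M_1,M_2)$ and $n=(1+c_2)Bm$,
$$
I(M;Y^n)-I(M;Z^n)\ge nC_s(0)+B\big(\tfrac13\sigma\sqrt m-1\big)-o(B)
$$
as $B\to\infty$ with $m$ fixed. The feedback rate is below $1/m$. Lemma 1 with $m=\lceil1/R_f\rceil$ completes the proof of Theorem 1. ∎

## VI. Upper Bound

### A. Two Lemmas

Let $A=(M,X^n,S^n,K^n)$ be Alice's final view. With feedback, the channel noise is no longer memoryless given $A$. The first lemma bounds the deviation.

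**Lemma 3.** *In any $(n,b)$ scheme,*
$$
\mathbb E\,D\Big(P_{Y^n|A}\,\Big\|\,\prod_iW_Y(\cdot|X_i,S_i)\Big)\le b,
$$
*and the same bound holds for $Z^n$. Given $(A,Y^n)$, the $Z_i$ are independent with laws $W(z|X_i,S_i,Y_i)$.*

*Proof.* The joint law factors as
$$
P(a,y^n,z^n)=\omega(a)\prod_iW(y_i,z_i|x_i,s_i)\prod_ip(k_i|y^{i-1},s^{i-1},k^{i-1}),
$$
where $\omega(a)=P(m)P(s^n)\prod_ip(x_i|m,x^{i-1},s^i,k^i)$. This gives the last claim.

For each fixed $k^n$ the weights $\omega$ sum to one, so $\sum_a\omega(a)\le e^b$. The feedback factor is at most one. By Jensen's inequality, the divergence is thus at most
$$
\mathbb E\log\frac{\omega(A)}{P(A)}\le b .
$$
Data processing gives the bound for $Z^n$. ∎

**Lemma 4.** *For laws $p,q$ on $d$ points,*
$$
|H(p)-H(q)|\le2(2+\log d)\sqrt{D(p\|q)} .
$$

*Proof.* Let $f(a)=-\sum_ja_j^2\log a_j^2$. On the segment from $\sqrt p$ to $\sqrt q$ we have $\sum_j a_j^2\le1$. The function $w\log^2(e^2/w)$ is increasing and concave on $[0,1]$. Hence, on this segment,
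$$
\|\nabla f\|^2=4\sum_ja_j^2(1+\log a_j^2)^2\le4\sum_ja_j^2\log^2\frac{e^2}{a_j^2}\le4(2+\log d)^2 .
$$
Finally, $\|\sqrt p-\sqrt q\|^2\le D(p\|q)$. ∎

### B. Proof of Theorem 2(a)

Given $A$, draw $(\bar Y^n,\bar Z^n)$ from $\prod_iW(\cdot|X_i,S_i)$, independently of $(Y^n,Z^n)$. These are the outputs of a scheme *without feedback*: Alice privately simulates the channel and Bob, using the true states, and sends the resulting inputs over the real channel. By Lemma 1,
$$
I(M;\bar Y^n|S^n)-I(M;\bar Z^n)\le nC_s(0). \tag{6}
$$

Let $A_0$ be a function of $A$, and put $T_i=(Y^{i-1},\bar Y_{i+1}^n)$. Replacing one coordinate at a time gives
$$
H(Y^n|A_0)-H(\bar Y^n|A_0)=\sum_i\big[H(Y_i|A_0,T_i)-H(\bar Y_i|A_0,T_i)\big].
$$
By convexity of divergence,
$$
\mathbb E\,D(P_{Y_i|A_0,T_i}\|P_{\bar Y_i|A_0,T_i})\le d_i:=\mathbb E\,D\big(P_{Y_i|A,Y^{i-1}}\|W_Y(\cdot|X_i,S_i)\big).
$$
Lemma 3 and the chain rule give $\sum_id_i\le b$. Lemma 4 and the Cauchy–Schwarz inequality then yield
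$$
|H(Y^n|A_0)-H(\bar Y^n|A_0)|\le2(2+\log|\mathcal Y|)\sqrt{nb}.
$$

Apply this with $A_0=S^n$ and $A_0=(M,S^n)$. Apply its counterpart for $Z$ with $A_0$ constant and $A_0=M$. Together with (6) and $H(K^n)\le b$, we obtain
$$
I(M;Y^n,S^n,K^n)-I(M;Z^n)\le nC_s(0)+b+\kappa\sqrt{nb}. \tag{7}
$$
Fano's inequality now proves the capacity bound.

At finite length, write $k=\log|\mathcal M|$. The first term of (7) is at least $(1-\varepsilon)k-\log2$. The secrecy condition lets us couple $M$ with a uniform $M'$, independent of $Z^n$, so that $\Pr[M\ne M']\le\varepsilon$. Hence
$$
I(M;Z^n)\le H(M'|M)\le\varepsilon k+\log2 .
$$
Substitution in (7) gives the finite-length bound. ∎

### C. Proof of Theorem 2(b)

*Step 1: reduction to one letter.* Now let $T_i=(Y^{i-1},Z_{i+1}^n)$, and define
$$
e_i=\mathbb E\,D(P_{Y_i|A,T_i}\|W_Y(\cdot|X_i)),\qquad
e_i'=\mathbb E\,D(P_{Z_i|A,T_i}\|W_Z(\cdot|X_i)).
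$$
Telescoping shows that $\sum_i(e_i-e_i')$ is the difference of the two divergences in Lemma 3. It is therefore at most $b$.

The two laws in $e_i'$ are the images of those in $e_i$ under the kernel $W(z|X_i,y)$. For a finite joint law with connected support, Ahlswede and Gács [20] proved that this map contracts divergence from the marginal by a factor strictly below one. Thus $e_i'\le\eta e_i$ for some $\eta<1$ depending only on $W$, and
$$
\frac1n\sum_ie_i\le\delta:=\frac{R_f}{1-\eta}.
$$

Let $J$ be a uniform time index, $V=(J,T_J)$ and $U=(M,V)$. Let $P'$ be the law of $(U,X_J,Y_J,Z_J)$, and let $P=P'_{UX}W$. By convexity, $D(P'\|P)\le\delta$. By memorylessness, $P$ and $P'$ have the same $(X,Y,Z)$ marginal. The Csiszár sum identity gives
$$
\tfrac1n\big[I(M;Y^n)-I(M;Z^n)\big]=I_{P'}(U;Y|V)-I_{P'}(U;Z|V).
$$

Define
$$
\zeta=\log\frac{P(Y|U)\,P(Z|V)}{P(Y|V)\,P(Z|U)} .
$$
Replacing $P'$ by $P$ inside the logarithms introduces four conditional divergences. Each lies in $[0,\delta]$, and two have a positive sign. Hence
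$$
\tfrac1n\big[I(M;Y^n)-I(M;Z^n)\big]\le\mathbb E_{P'}\zeta+2\delta. \tag{8}
$$

*Step 2: stability.* Put $\Delta=C_s(0)-\mathbb E_P\zeta$, which is nonnegative by (1). If Eve is less noisy, put $\rho=\zeta$. Otherwise put
$$
\rho=\zeta-\log\frac{P(X|Y)}{P(X|Z)}
=-\log\frac{P(V|Y)}{P(V|Z)}-\log\frac{P(X|U,Y)}{P(X|U,Z)} .
$$
We claim that $\Delta=0$ implies $\rho=0$ almost surely under $P$.

If Eve is less noisy, $\Delta=0$ forces $I(U;Y|V=v)=I(U;Z|V=v)$ for every $v$. There are no ties, so the posteriors agree and $\zeta=0$.

If Bob is less noisy, $\Delta$ is the sum of the three nonnegative terms
$$
C_s(0)-I(X;Y)+I(X;Z),\qquad I(V;Y)-I(V;Z),\qquad I(X;Y|U)-I(X;Z|U).
$$
If all three vanish, then $P_X$ is optimal. The failure of (B1) makes the first logarithm in the last expression for $\rho$ vanish. The failure of (B2) makes the second vanish. This proves the claim.

By Carathéodory's theorem, we may bound the number of values of $U$ for each $v$, preserving $P_{X|v}$ and the conditional means of $\zeta$ and $\rho^2$. We may then bound the number of values of $V$, preserving $P_X$, $\Delta$ and $\mathbb E_P\rho^2$.

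On these bounded alphabets, $\Delta$ and $\mathbb E_P\rho^2$ are continuous in the law. Indeed, at an atom of probability $p$, both $|\zeta|$ and $|\rho|$ are at most $4\log(1/p)$. By compactness and the claim, for each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$ and $W$, such that
$$
\mathbb E_P\rho^2\le\epsilon+C_\epsilon\Delta. \tag{9}
$$

*Step 3: change of measure.* Let $w$ be the smallest positive entry of $W$. Pinsker's inequality, applied for each $(u,x)$, gives $\chi^2(P'\|P)\le2\delta/w$. The function $\zeta-\rho$ depends only on $(X,Y,Z)$, so it has the same mean under both laws. By Cauchy–Schwarz and (9),
$$
\mathbb E_{P'}\zeta\le C_s(0)-\Delta+\sqrt{\frac{2\delta}{w}(\epsilon+C_\epsilon\Delta)}
\le C_s(0)+\sqrt{\frac{2\delta\epsilon}{w}}+\frac{C_\epsilon\delta}{2w}.
$$
Combine this with (8), $H(K^n)\le nR_f$ and Fano's inequality. We obtain
$$
\limsup_{R_f\to0}\frac{C_s(R_f)-C_s(0)}{\sqrt{R_f}}\le\sqrt{\frac{2\epsilon}{w(1-\eta)}} .
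$$
Let $\epsilon\to0$. ∎

## VII. Special Cases

### A. Statistically Equivalent Receivers

Let a stateless channel have $W_Y=W_Z$, with arbitrary dependence between the outputs, and take $X$ uniform. If the posteriors of $X$ given $Y$ and given $Z$ differ with positive probability, then $U=X$ is a tie. Hence $C_s(R_f)=\Theta(\sqrt{R_f})$.

Otherwise the common posterior $T$ is a function of $Z$ and a sufficient statistic of $Y$ for $X$. Then $I(X;Y|T)=0$ for every input law. Applying (2) to the weaker eavesdropper $T$ gives $C_s(R_f)\le R_f$.

So for equivalent receivers the dichotomy holds without connectedness.

### B. Fading State Known Only at the Decoder

We prove Theorem 3.

**Lower bound.** In $\Psi^-$ we may take $V\in\{0,1\}$, with objective $\mathbb E[V(\theta(G)-\mathbb E\theta(G'))]$. By mixing with $V=0$, we may assume $I(V;G)<r$ at an arbitrarily small loss.

Fix a law for a scalar input $X$ on a finite constellation $\mathcal C$. Put
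$$
\iota(\gamma)=I(X;\sqrt\gamma X+N),\qquad a(\gamma)=\iota(\gamma)-\mathbb E\,\iota(G').
$$
Alice sends $n$ blocks of i.i.d. symbols from this law, which meets the power limit for large $P$. Apply the rate-distortion theorem with the bounded distortion $-v\,a(\gamma)$. It gives a map $G^n\mapsto V^n$ with at most $e^{nr}$ values and
$$
\frac1n\sum_i\mathbb E[V_i\,a(G_i)]\ge\mathbb E[Va(G)]-o(1).
$$
Bob feeds back $V^n$.

Let $\mathbf Q$ be the input sequence with the blocks having $V_i=0$ blanked out. Give $G^n$ to Eve. Her conditional entropy of $\mathbf Q$ then exceeds Bob's by exactly $L\sum_i\mathbb E[V_ia(G_i)]$.

Alice next sends $M+\mathbf Q$, with $M$ uniform on a group of size $(|\mathcal C|+1)^{nL}$, using an ordinary code with symbols in $[-\sqrt P,\sqrt P]$. The rate of this code can tend to infinity with $P$, uniformly in $L$. The extra time is therefore a vanishing fraction of the total. Lemma 1 gives $C^-(r)\ge\mathbb E[Va(G)]$.

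Let the constellation law tend to $\mathcal N(0,P_0)$ at fixed variance, and then let $P_0\to\infty$. Dominated convergence gives $C^-(r)\ge\Psi^-(r)$.

**Upper bound.** Fix $P$, and let $A$ consist of $M$, $X^n$ and all the feedback. Let $\bar Y_i=\sqrt{G_i}X_i+\bar N_i$ with fresh noise. The factorization in Lemma 3 applies with $(G^n,Y^n)$ as the output, even if the feedback depends on all of $G^n$. It gives
$$
I(A;G^n)+\mathbb E\,D(P_{Y^n|A,G^n}\|P_{\bar Y^n|A,G^n})\le nr. \tag{10}
$$

*Step 1: replace the noise.* Write $\|\cdot\|_2$ for the root mean square norm and $W_2$ for the quadratic Wasserstein distance. Suppose $\bar Y=\Xi+N$ with independent standard Gaussian $N$, and all second moments are finite. Then [17, Propositions 1 and 2] give
$$
|h(Y)-h(\bar Y)+D(P_Y\|P_{\bar Y})|\le\big(\tfrac32\|Y\|_2+\tfrac32\|\bar Y\|_2+4\|\Xi\|_2\big)W_2(P_Y,P_{\bar Y}).
$$
Talagrand's inequality [21] states that $W_2^2\le2D$ relative to a Gaussian law with identity covariance.

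Apply the first inequality given $G^n$, and again given $(M,G^n)$. By (10), Talagrand's inequality and convexity, the mean divergence is at most $nr$ and the mean of $W_2^2$ is at most $2nr$. The second moments are $O(nL(1+P\,\mathbb EG))$. Hence
$$
I(M;Y^n|G^n)\le I(M;\bar Y^n|G^n)+2nr+c_Pn\sqrt{Lr},
$$
where $c_P$ does not depend on $n$ or $L$.

*Step 2: quantize the gains.* For $\gamma<\gamma'$, let $O'=X+N/\sqrt{\gamma'}$ and $O=O'+N''$, where $N''$ is independent Gaussian noise of variance $1/\gamma-1/\gamma'$. For every input law,
$$
I(X;O'|O)\le I\big(N'';N''+N/\sqrt{\gamma'}\big)=L[\theta(\gamma')-\theta(\gamma)]. \tag{11}
$$

Quantize both gains to a finite set $\gamma_1<\dots<\gamma_k$, with mean absolute error at most $\delta$ in $\theta$. Denote the quantized gains by $\hat G_i,\hat G_i'$, and the corresponding outputs with fresh noise by $\hat Y_i,\hat Z_i$. By (11), each receiver's information changes by at most $nL\delta$.

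Replacing Bob's knowledge of $G^n$ by $\hat G^n$ costs at most $I(A;G^n|\hat G^n)\le nr$. The same replacement for Eve costs nothing. It remains to bound
$$
I(M;O^n)-I(M;E^n)=\sum_i\big[I(M;O_i|T_i)-I(M;E_i|T_i)\big],
$$
where $O_i=(\hat G_i,\hat Y_i)$, $E_i=(\hat G_i',\hat Z_i)$ and $T_i=(O^{i-1},E_{i+1}^n)$.

*Step 3: extract a state description.* The law of $\hat G_i$ given $(A,T_i)$ depends only on $(A,\hat G^{i-1})$. Let $V_i$ be this probability vector with its entries rounded down to multiples of $1/q$, for a large integer $q$. Then
$$
\sum_iI(V_i;\hat G_i)\le I(A;\hat G^n)\le nr .
$$
Conditioning on $V_i$ changes each mutual information in the sum of Step 2 by at most $k\log(q+1)$.

Fix $V_i=v=(v_1,\dots,v_k)$, and put $f(\gamma)=I(M;\sqrt\gamma X_i+N\,|\,T_i,V_i=v)$. Eve's term is $\sum_j\Pr[\hat G'=\gamma_j]f(\gamma_j)$.

For Bob's term, $\hat G_i$ can be generated in two stages. First draw $\Gamma\in\{0,\dots,k\}$, independently of $(A,T_i)$, with $\Pr[\Gamma=j]=v_j$ for $j\ge1$. If $\Gamma=j\ge1$, set $\hat G_i=\gamma_j$. If $\Gamma=0$, draw it from the remaining conditional probability mass. Since $\Pr[\Gamma=0]\le k/q$, giving $\Gamma$ to Bob bounds his term by
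$$
\sum_j\Pr[\hat G_i=\gamma_j|v]\,f(\gamma_j)+\frac kq\Big[\log k+\frac L2\log(1+\gamma_kP)\Big].
$$

By data processing and (11),
$$
0\le f(\gamma_{j+1})-f(\gamma_j)\le L[\theta(\gamma_{j+1})-\theta(\gamma_j)].
$$
Summation by parts therefore bounds the difference of Bob's and Eve's sums over $j$ by
$$
L\int\big(\Pr[\theta(\hat G_i)>t|v]-\Pr[\theta(\hat G')>t]\big)^+dt .
$$

Take $V=(J,V_J)$ with a uniform time index $J$, so that $I(V;\hat G_J)\le r$. Extend this law by $V-\hat G-G$, which gives $I(V;G)\le r$. Removing the hats changes the mean of the integral by at most $2\delta$. Collecting terms and applying Fano's inequality,
$$
C(r,L,P)\le\Psi^+(r)+4\delta+\frac k{2q}\log(1+\gamma_kP)+O(L^{-1/2}).
$$
Let $L\to\infty$, then $q\to\infty$, then $\delta\to0$. This proves $C^+(r)\le\Psi^+(r)$.

**Evaluation.** With two gain levels, the integrand of $\Psi^+$ is constant between $\theta(\gamma_1)$ and $\theta(\gamma_2)$ and zero elsewhere. Hence $\Psi^+=\Psi^-$, which proves (a).

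For (b), write $\theta=\theta(G)$ and $\sigma^2=\operatorname{Var}\theta$. The signed integral in $\Psi^+$ has mean zero over $V$, so the objective is half the mean of the absolute integral. It therefore equals $\frac12\mathbb E h_V(\theta)$, where each $h_v$ is 1-Lipschitz and has mean zero under the law of $\theta$.

Such functions have variance at most $\sigma^2$ and satisfy $|h_v(\theta)|\le|\theta|+\mathbb E|\theta|$. Thus $\log\mathbb Ee^{sh_v(\theta)}\le s^2\sigma^2/2+O(s^3)$, uniformly in $v$. The Donsker–Varadhan inequality gives
$$
\mathbb Eh_V(\theta)\le\frac rs+\frac{s\sigma^2}2+O(s^2).
$$
With $s=\sqrt{2r}/\sigma$, we obtain $\Psi^+(r)\le\sigma\sqrt{r/2}+O(r)$.

Conversely, let $\tau(G)$ be bounded with mean zero and variance one, and set $\Pr[V=1|G]=(1+\epsilon\tau(G))/2$. Then
$$
I(V;G)=\epsilon^2/2+O(\epsilon^4),\qquad \mathbb E[V(\theta-\mathbb E\theta)]=\tfrac\epsilon2\,\mathbb E[\tau\theta].
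$$
By truncation, $\mathbb E[\tau\theta]$ can be made arbitrarily close to $\sigma$. Hence $\Psi^-(r)\ge(1-o(1))\sigma\sqrt{r/2}$. ∎

## VIII. Conclusions

The rule that one feedback bit is worth one key bit does not survive beyond physically degraded channels. On a finite memoryless channel, feedback of small rate $R_f$ can add secret rate of order $\sqrt{R_f}$, and never of larger order. For stateless, ordered, connected channels, ties between the two receivers decide exactly when this happens. In slow fading at high SNR, a compressed state description is optimal for two gain levels, and optimal to first order for identical fading statistics.

Three questions remain open here: the exact square-root constant for a fixed finite channel, a criterion for channels that are not ordered, and the gap between $\Psi^-$ and $\Psi^+$ for general fading laws.
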